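# On Polynomial Time Approximation of the Density and the Extended Teaching Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\subseteq\{0,1\}^m$ be a set of $n$ vectors and let $\mathrm{OPT}(A)$ be the minimum height of a decision tree that identifies its elements. Bshouty and Makhoul studied two lower bounds for $\mathrm{OPT}(A)$, the density $\mathrm{DEN}(A)$ and the extended teaching dimension $\mathrm{ETD}(A)$. The greedy tree approximates all three numbers within $O(\log n)$, and for $\mathrm{OPT}(A)$ this is optimal unless P=NP. We ask how well the lower bounds themselves can be computed.

For the density the answer is $\Theta(\log\log m)$. We give a deterministic polynomial time $(\ln\ln m+O(1))$-approximation algorithm, and we prove that a ratio of $o(\log\log m)$ implies P=NP. The algorithm first computes the fractional density, a maximum of $2^m$ linear programs, up to an additive constant. We also show that the largest ratio between the fractional density and the density is $(1+o(1))\ln\ln m$.

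For the extended teaching dimension the answer is $\Theta(\log n)$, with a sharp threshold at the information theoretic bound. For every fixed $k$, one can distinguish $\mathrm{ETD}(A)\le k$ from $\mathrm{ETD}(A)>k+\log_2 n$ in polynomial time. Distinguishing $\mathrm{ETD}(A)\le3$ from $\mathrm{ETD}(A)>(1-\epsilon)\log_2 n$ is coNP-hard.

## 1 Introduction

Suppose we are given a set $A\subseteq\{0,1\}^m$ of size $n$, and we want to prove that a hidden $a\in A$ cannot be identified by reading few of its entries. The usual proof exhibits a subset $B\subseteq A$ on which every query is unbalanced. If the majority answer to each query eliminates at most $t$ elements of $B$, then $(|B|-1)/t$ queries are necessary. Such a proof is easy to check. Bshouty and Makhoul [4] call the best bound of this form the *density* $\mathrm{DEN}(A)$. Up to an additive $1$, it is the inverse of the splitting parameter $\gamma$, which also gives lower bounds for quantum learning [22].

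Our problem is to find the best such proof in time polynomial in $n$ and $m$. We ask the same question for the extended teaching dimension $\mathrm{ETD}(A)$ of Moshkov and Hegedűs [16, 11]. The guarantees in [4] are stated in terms of these two measures, so this is also the problem of evaluating those guarantees on a given input.

### 1.1 Previous and New Results

Arkin et al. [1] showed that the greedy algorithm, which always asks the most balanced query, approximates $\mathrm{OPT}(A)$ within $O(\log n)$. By the results of Laber and Nogueira [13] and Dinur and Steurer [7], a ratio of $o(\log n)$ implies P=NP.

Bshouty and Makhoul [4] proved that $\mathrm{DEN}(A)\le \mathrm{ETD}(A)+1\le\mathrm{OPT}(A)+1$. Their analysis shows that the greedy tree has height at most $D\ln n+1$, where $D\le\mathrm{DEN}(A)$ is the best bound given by a set at one of its nodes. So $D$ approximates both measures within $O(\log n)$. We know of no better previous algorithm for either measure, and of no previous hardness result for the density.

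Arunachalam, Gilani and Mande [3] introduced fractional versions of $1/\gamma$ and $\mathrm{ETD}$. They proved that the two agree up to constant factors, and used them to bound randomized and quantum query complexity. Our fractional density $\mathrm{DEN}^*(A)$ is a relaxation of the same kind.

In this paper we show that $\mathrm{DEN}^*(A)$ can be computed in polynomial time up to an additive constant (Theorem 1). We show that $\mathrm{DEN}^*(A)/\mathrm{DEN}(A)\le\ln\ln m+O(1)$ and that the leading term is exact (Lemmas 3 and 4). This gives a $(\ln\ln m+O(1))$-approximation algorithm for the density, which also finds the set $B$ (Theorem 2). We then prove that this ratio is optimal up to a constant factor unless P=NP (Theorem 3). In particular, for $m=\mathrm{poly}(n)$ the density has an exponentially better approximation ratio than the height that it bounds.

For the extended teaching dimension, finding a smallest specifying set for a given vector is NP-hard [10]. That problem is easy when the size is constant. The closest result for constant size is due to Kavvadias and Sideri [12]: it is coNP-complete to decide whether a given set is the set of solutions of a 3CNF. Manurangsi [14] proved NP-hardness and coNP-hardness for the extended threshold dimension, a different measure that also quantifies over all vectors. We show that it is coNP-hard to distinguish $\mathrm{ETD}(A)\le3$ from $\mathrm{ETD}(A)>(1-\epsilon)\log n$, and that the gap between $3$ and $3+\log n$ can be decided in polynomial time (Theorems 4 and 5).

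The proofs use several known ideas. The algorithm uses multiplicative weights with the relative entropy potential [2] and pessimistic estimators [20]. In the reduction for the density we list all small locally valid constraints, as in the hardness results for vector scheduling [5, 21]. Adding up geometrically spaced scales is familiar from [19, 6]. Theorem 4 is a branching version of the halving algorithm of [16, 11], and Theorem 5 is derandomized by the method of [18].

## 2 Definitions and Preliminary Results

In this section we recall the measures of [4] and define the fractional density.

### 2.1 Notation

The set $A\subseteq\{0,1\}^m$ has $n\ge2$ elements and is given as a list. We write $\log$ for $\log_2$ and $[m]$ for $\{1,\dots,m\}$. For $B\subseteq A$, let $B_{j,\xi}=\{a\in B\mid a_j=\xi\}$ and $B+h=\{a+h\mid a\in B\}$, with addition modulo 2. The bitwise majority of $B$ is $\mathrm{MAJ}(B)$.

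We use the Chernoff bound in the following form. If $Z$ is a sum of independent $0/1$ variables and $\mathbf E Z\le M$, then
$$\Pr[Z\ge2M]\le e^{-M/3}.\tag{1}$$

### 2.2 Extended Teaching Dimension

A set $S\subseteq[m]$ *specifies* $h\in\{0,1\}^m$ with respect to $A$ if at most one element of $A$ agrees with $h$ on $S$. The number $\mathrm{ETD}(A)$ is the least $k$ such that every $h$ has a specifying set of size at most $k$. Clearly $\mathrm{ETD}(B)\le\mathrm{ETD}(A)$ for $B\subseteq A$.

### 2.3 Density and Fractional Density

Let $\mathrm{MAX}(B)=\max_j|B_{j,1}|$ and
$$\mathrm{MAMI}(B)=\max_j\min(|B_{j,0}|,|B_{j,1}|)=\min_h\mathrm{MAX}(B+h).$$
The last minimum is attained at $h=\mathrm{MAJ}(B)$. Put $\mathrm{den}(B)=(|B|-1)/\mathrm{MAMI}(B)$ if $|B|\ge2$, and $\mathrm{den}(B)=0$ otherwise. Then $\mathrm{DEN}(A)=\max_{B\subseteq A}\mathrm{den}(B)$. Notice that $\mathrm{den}(A)\ge1$, and that for all $B$ and $h$,
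$$|B|\le1+\mathrm{den}(B)\cdot\mathrm{MAX}(B+h).\tag{2}$$

A *packing* is a pair $(h,x)$, with $h\in\{0,1\}^m$ and $x:A\to\mathbb R_{\ge0}$, such that $x(h)=0$ if $h\in A$, and
$$\sum_{a:\,a_j\ne h_j}x(a)\le1\quad\text{for all }j\in[m].$$
Every $a\ne h$ appears in one of these sums, so $x(a)\le1$ for all $a$. The *value* of the packing is $|x|=\sum_ax(a)$. The *fractional density* $\mathrm{DEN}^*(A)$ is the largest value of a packing.

**Lemma 1.** *We have $\mathrm{DEN}(A)\le\mathrm{DEN}^*(A)\le n$.*

*Proof.* Given $B$ with $|B|\ge2$, take $h=\mathrm{MAJ}(B)$. Let $x$ be $1/\mathrm{MAMI}(B)$ on $B\setminus\{h\}$ and $0$ elsewhere. This is a packing of value at least $\mathrm{den}(B)$. The upper bound follows from $x\le1$. ∎

### 2.4 Hereditary Families

A family $\mathcal S$ of subsets of a set $X$ defines a matrix with one row for each element of $X$ and one column for each member of $\mathcal S$. An entry is $1$ if the element belongs to the member. If $\mathcal S$ contains all singletons then the rows are distinct and nonzero. We denote the set of rows by $A(\mathcal S)$ and identify it with $X$.

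Call $\mathcal S$ *hereditary* if it contains all singletons and is closed under taking subsets. In that case $\mathrm{MAX}(B)$ is the size of the largest member of $\mathcal S$ contained in $B$.

**Lemma 2.** *If $\mathcal S$ is hereditary, $B\subseteq X$ and $|B|\ge2$, then*
$$\frac{|B|-1}{\mathrm{MAX}(B)}\le\mathrm{den}(B)\le\max\left(2,\frac{|B|}{\mathrm{MAX}(B)}\right).$$

*Proof.* The set $B$ contains members of $\mathcal S$ of every size up to $\mathrm{MAX}(B)$. Therefore $\mathrm{MAMI}(B)=\min(\mathrm{MAX}(B),\lfloor|B|/2\rfloor)$. ∎

## 3 Bounds for DEN\*

In this section we find the largest ratio between the two densities. Let $\lambda=\lceil\log(m+1)\rceil$, so that $\ln\lambda=\ln\ln m+O(1)$.

### 3.1 Upper Bound

**Lemma 3.** *Given a rational packing $(h,x)$, one can find in polynomial time a set $B\subseteq A$ with $|B|\ge2$ and $|x|\le(\ln\lambda+11)\,\mathrm{den}(B)$. In particular,*
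$$\mathrm{DEN}^*(A)\le(\ln\lambda+11)\,\mathrm{DEN}(A).$$

*Proof.* We round the small weights by sampling and the large weights by thresholds.

Let $y(a)=\min(1,\lambda x(a))$ and $Y=\sum_ay(a)$. Put each $a$ in a random set $B'$ independently with probability $y(a)$. Define
$$Z_0=2^{-|B'|},\qquad Z_j=2^{|\{a\in B'\mid a_j\ne h_j\}|}\quad(j\in[m]).$$
Then
$$\mathbf EZ_0=\prod_a\left(1-\frac{y(a)}2\right)\le2^{-Y/2},\qquad \mathbf EZ_j=\prod_{a:\,a_j\ne h_j}(1+y(a))\le e^\lambda.$$
The sum $\sum_{j=0}^mZ_j/\mathbf EZ_j$ has expectation $m+1\le2^\lambda$, and its conditional expectations are sums of explicit products. By fixing the elements one at a time we find a set $B'$ with $Z_j\le2^\lambda\mathbf EZ_j$ for all $j\ge0$. For this set,
$$\mathrm{MAX}(B'+h)\le3\lambda,\qquad Y\le2\lambda+2|B'|.\tag{3}$$

For $0<t\le1$ let $B(t)=\{a\mid x(a)\ge t\}$. There are at most $n+1$ such sets, and $\mathrm{MAX}(B(t)+h)\le1/t$. We output the best of $A$, $B'$ and the sets $B(t)$. Let $D\ge1$ be its value of $\mathrm{den}$.

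By (2) and (3), $Y\le2\lambda+2+6\lambda D\le10\lambda D$. By (2), $|B(t)|\le1+D/t$. Therefore
$$|x|=\frac Y\lambda+\int_{1/\lambda}^1|B(t)|\,dt\le10D+1+D\ln\lambda\le(\ln\lambda+11)D.\qquad∎$$

### 3.2 Lower Bound

**Lemma 4.** *There are sets $A$, with $m\to\infty$, for which $\mathrm{DEN}^*(A)\ge(1-o(1))\ln\ln m\cdot\mathrm{DEN}(A)$.*

*Proof.* Let $C=\lceil\ln n\rceil$ and $x(i)=C/(C+i-1)$ for $i\in[n]$. Let $\mathcal S$ consist of all $S\subseteq[n]$ with $\sum_{i\in S}x(i)\le1$. This family is hereditary and $n\le m\le2^n$. For $A=A(\mathcal S)$, the pair $(0,x)$ is a packing of value at least $C\ln(n/C)$.

Let $B\subseteq[n]$ have size $b$ and let $k=\lceil b/(C+1)\rceil$. Since $k(C+1)\le b+C$, the $k$ largest numbers in $B$ have total weight at most $kC/(C+b-k)\le1$. Thus $\mathrm{MAX}(B)\ge b/(C+1)$, and Lemma 2 gives $\mathrm{DEN}(A)\le C+1$. The ratio is therefore at least $(1-o(1))\ln n$, and $\ln n\ge\ln\ln m$. ∎

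## 4 Polynomial Time Approximation Algorithm

For a fixed $h$, the best packing is the solution of a linear program. The difficulty is to find $h$.

We look for a distribution $\nu$ on $A$ under which every query is unbalanced. When some query is too balanced, we guess which of its two sides should be light and reduce the weight of that side. A correct sequence of guesses can be much longer than $\log n$, so we cannot try all sequences. However, a correct guess against the current majority makes much more progress than a correct guess that follows it. We charge for the two guesses accordingly, and this leaves only polynomially many sequences.

Fix an integer $16\le q\le n$ and let $\eta=1/(q-1)$. For $P\subseteq A$ with $\eta<\nu(P)<1$, the operation $\mathrm{Shrink}(\nu,P)$ repeats the following step until $\nu(P)\le1/q$: multiply the weights in $P$ by $(q-1)/q$ and normalize.

Each step multiplies the odds $\nu(P)/(1-\nu(P))$ by $(q-1)/q$, and before the last step the odds exceed $1/(q-1)$. So the final mass $p'$ of $P$ satisfies
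$$\frac1{q+1}<p'\le\frac1q.\tag{4}$$

The following procedure is started with the uniform distribution and with *credit* $r=1$.

> **Search$(\nu,r)$.** Execute the first step that applies.
>
> 1. If $r<n^{-6}$, return.
> 2. If $\nu(a)>\eta$ for some $a$, choose one such $a$ and call Search$(\mathrm{Shrink}(\nu,\{a\}),\,(1-\eta^3)r)$.
> 3. If $\eta<\nu(A_{j,\xi})\le1/2$ for some $j,\xi$, choose one such pair and let $p=\nu(A_{j,\xi})$. Call both Search$(\mathrm{Shrink}(\nu,A_{j,\xi}),\,(1-p^3)r)$ and Search$(\mathrm{Shrink}(\nu,A_{j,1-\xi}),\,p^3r)$.
> 4. Let $g$ be the bitwise majority under $\nu$. Output $(g,x)$, where $x(a)=\nu(a)/\eta$ for $a\ne g$, and $x(g)=0$ if $g\in A$.

The next lemma compares the charges with the relative entropy
$$\mathrm{KL}(s\|p)=s\ln\frac sp+(1-s)\ln\frac{1-s}{1-p}.$$

**Lemma 5.** *For $\eta\le p\le1/2$ we have*
$$6\,\mathrm{KL}(1/q\,\|\,p)\ge\ln\frac1{1-p^3},\qquad6\,\mathrm{KL}(1/q\,\|\,1-p)\ge\ln\frac1{p^3}.$$

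*Proof.* Since $p\ge1/(q-1)$, we have $1/q\le p/(1+p)$, and so $p-1/q\ge2p^2/3$. For $s\le p$, the second derivative of $\mathrm{KL}(s\|p)$ in $s$ is at least $1/p$. Hence $\mathrm{KL}(s\|p)\ge(p-s)^2/(2p)$, and
$$6\,\mathrm{KL}(1/q\,\|\,p)\ge\frac43p^3\ge\frac{p^3}{1-p^3}\ge\ln\frac1{1-p^3}.$$
For $q\ge16$, the binary entropy of $1/q$ in natural units is less than $1/4$. Therefore
$$\mathrm{KL}(1/q\,\|\,1-p)\ge\frac{15}{16}\ln\frac1p-\frac14\ge\frac12\ln\frac1p.\qquad∎$$

**Lemma 6.** *Search runs in polynomial time, and each of its outputs is a packing of value at least $q-2$. If $\mathrm{DEN}^*(A)\ge q+1$ then it has at least one output.*

*Proof.* In Step 4, every element and the minority side of every query have mass at most $\eta$. So $(g,x)$ is a packing, of value at least $(1-\eta)/\eta=q-2$.

We next bound the time. Each recursive call multiplies the credit by at most $1-\eta^3$, so the recursion has depth $O(q^3\ln n)$. The credits at any one depth sum to at most $1$, so at most $n^6$ calls at that depth pass Step 1.

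Shrink is always applied to a set of mass at most $1-1/(q+1)$. This is clear in Step 3. In Step 2 it holds because the initial masses are $1/n$, and by (4) no element has larger mass than $1-1/(q+1)$ after a Shrink. Thus each Shrink takes $O(q\log q)$ steps. The unnormalized weights are therefore powers of $(q-1)/q$ with polynomially bounded exponents. All masses and credits have polynomial bit length.

Now suppose that $(h,x^*)$ is a packing of value at least $q+1$, and let $\mu=x^*/|x^*|$. Call a set $P$ *light* if $\mu(P)\le1/(q+1)$. Every singleton is light, and so is $A_{j,1-h_j}$ for every $j$. We can therefore follow a branch of the recursion, to its end, on which only light sets are shrunk. Define
$$\Phi(\nu)=\sum_a\mu(a)\ln\nu(a).$$
Initially $\Phi=-\ln n$, and always $\Phi\le0$. When a light set $P$ is shrunk from mass $p$ to mass $p'$, the potential increases by
$$\mu(P)\ln\frac{p'}p+(1-\mu(P))\ln\frac{1-p'}{1-p}\ \ge\ \mathrm{KL}(p'\|p)\ \ge\ \mathrm{KL}(1/q\,\|\,p).$$
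Both inequalities follow from $\mu(P)\le p'\le1/q<p$, which holds by (4). In Step 2 the last expression is at least $\mathrm{KL}(1/q\,\|\,\eta)$.

By Lemma 5, each call on this branch increases $\ln(1/r)$ by at most six times the increase of $\Phi$. Hence $\ln(1/r)\le6\ln n$ along the whole branch. The branch cannot end in Step 1, so it ends in Step 4. ∎

**Theorem 1.** *There is a deterministic polynomial time algorithm that finds a packing of value at least $\mathrm{DEN}^*(A)-17$.*

*Proof.* Run Search for every $16\le q\le n$. Return the best output, or the zero packing if there is none. If $\mathrm{DEN}^*(A)\ge17$, then by Lemma 6 the run with $q=\lfloor\mathrm{DEN}^*(A)\rfloor-1$ gives value more than $\mathrm{DEN}^*(A)-4$. Otherwise any packing satisfies the claim. ∎

**Theorem 2.** *There is a deterministic polynomial time algorithm that finds $B\subseteq A$ such that*
$$\mathrm{DEN}(A)\le(\ln\lambda+28)\,\mathrm{den}(B)=(\ln\ln m+O(1))\,\mathrm{den}(B).$$

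*Proof.* Apply Lemma 3 to the packing of Theorem 1. By Lemma 1, $\mathrm{DEN}(A)\le|x|+17$. The result follows since $\mathrm{den}(B)\ge1$. ∎

## 5 Hardness of Approximation

In this section we prove that the order of the ratio in Theorem 2 cannot be improved.

**Theorem 3.** *There is a constant $c_0>0$ such that, given $A$ and $Q$, it is NP-hard to distinguish $\mathrm{DEN}(A)\ge c_0Q\log\log m$ from $\mathrm{DEN}(A)\le Q$.*

We encode one instance of label cover in $L=\Theta(\log\log m)$ layers, using codes over alphabets of sizes $8,8^2,\dots,8^L$. A satisfying labeling gives a set $B$ that gains from all layers at once. When there is no good labeling, $B$ gains only from the layers whose alphabet size is close to a number determined by $\mathrm{MAX}(B)$.

### 5.1 Label Cover

An instance of label cover consists of a biregular bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\varphi:U\cup V\to\Sigma$ *satisfies* $e=(u,v)$ if $\pi_e(\varphi(u))=\varphi(v)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling. We denote the degree of the vertices of $U$ by $d$.

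**Lemma 7.** *Given a 3CNF formula of size $N$ and $0<\epsilon<1/2$, one can construct in time $\mathrm{poly}(N)\,2^{\mathrm{poly}(1/\epsilon)}$ an instance with $d\le\mathrm{poly}(1/\epsilon)$ and $\ln|\Sigma|\le\mathrm{poly}(1/\epsilon)$. Its value is $1$ if the formula is satisfiable, and at most $\epsilon$ otherwise.*

Here $\epsilon$ may depend on $N$. Without the bound on $d$, this is the theorem of Moshkovitz and Raz [17]; see also [15, Theorem 10]. Appendix A derives the bound on $d$.

### 5.2 The Construction

Let $L=\lfloor\kappa\log\log N\rfloor$, where $\kappa>0$ is a small constant and $N$ is large. Apply Lemma 7 with $\epsilon=1/(L^28^L)$. Put
$$R=\max(d,\lceil\ln|\Sigma|\rceil,8^L),\qquad s=R^3,\qquad T=Ls,\qquad W=\{8,8^2,\dots,8^L\}.$$
Then $8\le R\le2^{O(L)}$.

For every $w\in W$ we choose words $C_w(\sigma)\in[w]^T$, for $\sigma\in\Sigma$, such that any two agree in at most $2T/w$ positions. By (1), each chosen word excludes at most a fraction $e^{-T/(3w)}<1/|\Sigma|$ of all words. So the words can be chosen greedily, in time $2^{\mathrm{poly}(R)}$. We identify a word with its graph, which is a $T$-element subset of $[T]\times[w]$.

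The ground set $X$ is the union of the *blocks*
$$X_{w,v}=\{(w,v,z)\mid z\in[T]\times[w]\},\qquad w\in W,\ v\in V.$$
For $u\in U$, let $X_w(u)$ be the union of $X_{w,v}$ over the neighbours $v$ of $u$. Then $|X_w(u)|\le dTw\le R^6$. For a label $\rho\in\Sigma$ let
$$I_w(u,\rho)=\{(w,v,z)\in X_w(u)\mid z\in C_w(\pi_e(\rho))\text{ for every edge }e\text{ between }u\text{ and }v\}.$$
A set $S$ belongs to $\mathcal S$ if there are $w\in W$ and $u\in U$ such that
$$S\subseteq X_w(u)\quad\text{and}\quad|S\cap I_w(u,\rho)|\le s\ \text{ for all }\rho\in\Sigma.\tag{5}$$

The family $\mathcal S$ is hereditary and has at most $L|U|2^{R^6}$ members. We take $A=A(\mathcal S)$. The construction takes time $\mathrm{poly}(N)\,2^{2^{O(L)}}$, which is polynomial in $N$ when $\kappa$ is small enough.

### 5.3 The Proof

**Lemma 8.** *If the value of the instance is $1$ then $\mathrm{DEN}(A)\ge L^2|V|-1$.*

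*Proof.* Let $\varphi$ satisfy all edges and let $B=\{(w,v,z)\in X\mid z\in C_w(\varphi(v))\}$. Then $|B|=L|V|T=L^2|V|s$. Since $B\cap X_w(u)=I_w(u,\varphi(u))$, condition (5) gives $\mathrm{MAX}(B)\le s$. Now use Lemma 2. ∎

**Lemma 9.** *If the value of the instance is at most $\epsilon$ then $\mathrm{DEN}(A)\le90L|V|$.*

*Proof.* Let $B\subseteq X$ be nonempty and put $c=\mathrm{MAX}(B)/s$.

Fix $w\in W$. Let $B_v=\{z\mid(w,v,z)\in B\}$ and $b_v=|B_v|/T$. Let $b(u)$ be the average of $b_v$ over the $d$ edges $(u,v)$ at $u$. Let $\beta_w$ be the average of $b_v$ over $V$. By biregularity, $\beta_w$ is also the average of $b(u)$ over $U$.

**Claim 1.** *Let $u\in U$ and $\alpha\ge1/L$. Suppose that for every $\rho\in\Sigma$,*
$$\frac1d\sum_{e=(u,v)}|B_v\cap C_w(\pi_e(\rho))|\le\alpha T.\tag{6}$$
*Then $b(u)\le4\alpha c$.*

*Proof.* Let $\theta=1/(2L\alpha)\le1/2$, and let $r_v$ be the number of edges between $u$ and $v$. For each $v$, put each element of $B\cap X_{w,v}$ in a random set $S$ with probability $\theta r_v/d$, all independently. Then $S\subseteq B\cap X_w(u)$ and
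$$\mathbf E|S|=\theta Tb(u)=\frac{s\,b(u)}{2\alpha}.$$
By (6), $\mathbf E|S\cap I_w(u,\rho)|\le\theta\alpha T=s/2$ for every $\rho$. By (1) and a union bound,
$$\Pr[S\notin\mathcal S]\le|\Sigma|e^{-s/6}\le e^{R-R^3/6}\le R^{-6}.$$
If $S\in\mathcal S$ then $|S|\le\mathrm{MAX}(B)$, and in any case $|S|\le R^6$. Hence $\mathbf E|S|\le\mathrm{MAX}(B)+1\le2cs$, which proves the claim. ∎

Condition (6) always holds with $\alpha=1$. Therefore
$$b(u)\le4c\quad\text{for all }u\in U.\tag{7}$$
The next claim improves this on average when $w$ is much larger than $c$.

**Claim 2.** *We have $\beta_w\le c\left(36(c/w)^{1/3}+16/L\right)$.*

*Proof.* Let $\tau=\max(3(c/w)^{1/3},1/L)$. Call $v$ *heavy* if $b_v>\tau^2w/4$. By (7) and Markov's inequality, at every $u$ the fraction of edges that lead to heavy vertices is at most $16c/(\tau^2w)\le\tau$.

For a heavy $v$ let $\Lambda_v=\emptyset$. For any other $v$ let
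$$\Lambda_v=\{\sigma\in\Sigma:\ |B_v\cap C_w(\sigma)|\ge\tau T\}.$$
We bound $\ell=|\Lambda_v|$ as in the Johnson bound. Let $f(z)$ be the number of $\sigma\in\Lambda_v$ with $z\in C_w(\sigma)$. By the Cauchy–Schwarz inequality,
$$(\ell\tau T)^2\le\Big(\sum_{z\in B_v}f(z)\Big)^2\le|B_v|\sum_zf(z)^2\le\frac{\tau^2wT}4\left(\ell T+\frac{2\ell^2T}w\right).$$
Thus $\ell^2\le w\ell/4+\ell^2/2$, and so $\ell\le w$.

Call $u$ *bad* if some label $\rho$ has $\pi_e(\rho)\in\Lambda_v$ for at least a fraction $\tau$ of the edges $e=(u,v)$. Give each bad $u$ such a label, and give each $v$ with $\Lambda_v\neq\emptyset$ a uniformly random label from $\Lambda_v$. In expectation this satisfies at least a fraction $\tau/w$ of the edges at each bad vertex. So the fraction of bad vertices in $U$ is at most $\epsilon w/\tau\le1/L$.

Suppose $u$ is not bad and fix any $\rho$. At most a fraction $2\tau$ of the edges $e=(u,v)$ have $v$ heavy or $\pi_e(\rho)\in\Lambda_v$. Each of these contributes at most $T$ to the sum in (6), and every other edge contributes less than $\tau T$. So (6) holds with $\alpha=3\tau$, and Claim 1 gives $b(u)\le12\tau c$.

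Using (7) for the bad vertices, we get $\beta_w\le12\tau c+4c/L$. The claim follows. ∎

We now sum over $w\in W$. For $w\le c$ we use the trivial bound $\beta_w\le w$, and these layers contribute at most $2c$. For $w>c$ we use Claim 2. The numbers $(c/w)^{1/3}$ are then less than $1$ and halve from one layer to the next, so their sum is at most $2$. Hence
$$\sum_{w\in W}\beta_w\le2c+72c+16c=90c.$$
It follows that
$$|B|=|V|T\sum_{w\in W}\beta_w\le90L|V|\cdot\mathrm{MAX}(B).$$
Lemma 2 completes the proof. ∎

*Proof of Theorem 3.* Take $Q=90L|V|$. For an unsatisfiable formula, Lemma 9 gives $\mathrm{DEN}(A)\le Q$. For a satisfiable formula and $L\ge4$, Lemma 8 gives $\mathrm{DEN}(A)\ge QL/100$. Since $m\le\mathrm{poly}(N)$, we have $L=\Omega(\log\log m)$. ∎

## 6 Approximating the Extended Teaching Dimension

In this section we show that a constant extended teaching dimension can be distinguished from one above the information theoretic bound $\log n$, but not from one slightly below it.

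### 6.1 Above the Information Theoretic Bound

**Theorem 4.** *For every fixed $k$ there is a polynomial time algorithm that correctly reports either $\mathrm{ETD}(A)>k$ or $\mathrm{ETD}(A)\le k+\log n$.*

*Proof.* Start the following recursion with $B=A$. If $|B|\le1$, return. Otherwise search exhaustively for a set $S$ of size at most $k$ that specifies $g=\mathrm{MAJ}(B)$ with respect to $B$. If there is none, stop and report $\mathrm{ETD}(A)>k$. This is correct because $\mathrm{ETD}(A)\ge\mathrm{ETD}(B)$. If there is one, recurse on $B_{j,1-g_j}$ for every $j\in S$.

Each call at least halves the set. So the depth is at most $\log n$, the recursion has at most $k^{\log n}=n^{\log k}$ leaves, and the time is polynomial.

Suppose no search fails, and let $h$ be any vector. Walk down the recursion, moving to $B_{j,1-g_j}$ for some $j\in S$ with $h_j\ne g_j$ as long as there is one. The current set always consists of the elements of $A$ that agree with $h$ on the set $J$ of indices used so far, and $|J|\le\log n$. If the walk reaches a set of size at most $1$, then $J$ specifies $h$. Otherwise it stops at a call where $h$ agrees with $g$ on $S$, and then $J\cup S$ specifies $h$. ∎

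### 6.2 Below the Information Theoretic Bound

Let $F=\mathbb F_2^2$. There are three nonzero linear forms on $F$. Every vector is a zero of at least one of them, and each of them vanishes on exactly one nonzero vector.

A *condition* on $y\in F^N$ is an equation $f(y_i)=\xi$, where $f$ is one of these forms, $i\in[N]$ and $\xi\in\{0,1\}$. A set $\Omega\subseteq F^N$ is *$K$-universal* if every satisfiable set of at most $K$ conditions is satisfied by some $y\in\Omega$. The following lemma is proved in Appendix B.

**Lemma 10.** *For $K\ge2$, a $K$-universal set of size at most $N\,2^{K+O(\log^2K)}$ can be constructed in time $\mathrm{poly}(N,2^K)$.*

**Theorem 5.** *For every fixed $0<\epsilon<1$, it is coNP-hard to distinguish $\mathrm{ETD}(A)\le3$ from $\mathrm{ETD}(A)>(1-\epsilon)\log n$.*

*Proof.* We reduce from 3-coloring. Let $G$ be a graph on $[N]$, let $K=\lceil(2/\epsilon)\log N\rceil$, and take $\Omega$ from Lemma 10. The ground set is $X=\Omega\times[K+2]$. The family $\mathcal S$ consists of the following sets.

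1. The set $P_{i,f}=\{(y,l)\in X\mid f(y_i)=0\}$, for every vertex $i$ and form $f$.
2. A chain $\emptyset=Z_0\subset Z_1\subset\dots\subset Z_r=P_{i,f}\cap P_{j,f}$ with $|Z_t|=t$, for every edge $ij$ and form $f$.
3. All singletons.

A set that is listed more than once gives more than one column. The set $A=A(\mathcal S)$ is constructed in polynomial time. For large $N$,
$$\log n\le K+\log N+O(\log^2K)\le(1+\epsilon)K,$$
and so $K\ge(1-\epsilon)\log n$. We write $h(S)$ for the entry of $h$ in column $S$.

Suppose $G$ is not 3-colorable, and let $h$ be any vector. If for some $i$ all three entries $h(P_{i,f})$ are $0$, then no row agrees with $h$ on these three columns. Otherwise, color each vertex $i$ by a form $f$ with $h(P_{i,f})=1$. Some edge $ij$ has the same color $f$ at both ends. Consider the chain of $ij$ and $f$.

- If $h(Z_r)=0$, no row agrees with $h$ on $P_{i,f},P_{j,f},Z_r$.
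- If $h(Z_0)=1$, no row agrees with $h$ on $Z_0$.
- Otherwise there is $t$ with $h(Z_{t-1})=0$ and $h(Z_t)=1$. Exactly one row agrees with $h$ on these two columns.

Therefore $\mathrm{ETD}(A)\le3$.

Suppose now that $y^*\in F^N$ is a proper coloring of $G$ by the three nonzero vectors. Let $h(P_{i,f})=1$ exactly when $f(y_i^*)=0$, and let $h$ be $0$ in all other columns. Take any set of at most $K$ columns. To each of its columns of type 1 or 2 we attach one condition that holds for $y^*$ and forces agreement with $h$ in that column.

For $P_{i,f}$ the condition is $f(y_i)=f(y_i^*)$. For a member of the chain of $ij$ and $f$, notice that $f$ cannot vanish on both $y_i^*$ and $y_j^*$. If, say, $f(y_i^*)=1$, then the condition is $f(y_i)=1$.

Some $y\in\Omega$ satisfies all these conditions. The columns of type 3 exclude at most $K$ of the $K+2$ rows $(y,l)$. So at least two rows agree with $h$ on the chosen columns, and $\mathrm{ETD}(A)>K$. ∎

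In particular, approximating $\mathrm{ETD}(A)$ within $(1/3-\epsilon)\log n$ in polynomial time implies P=NP, and the $O(\log n)$ ratio of the greedy estimate has the optimal order.

The constant $3$ in Theorem 5 is also optimal. We have $\mathrm{ETD}(A)>k$ exactly when some $h$ avoids every assignment to at most $k$ entries that is consistent with at most one element of $A$. For fixed $k$ this is an instance of $k$-SAT of polynomial size. So deciding whether $\mathrm{ETD}(A)\le k$ is in P for $k\le2$, and by Theorem 5 it is coNP-complete for every fixed $k\ge3$.

## Appendix A

Here we obtain the degree bound in Lemma 7 by a standard sampling argument.

*Proof of Lemma 7.* Take the instance of [17] with soundness $\epsilon/3$, and let $d_0$ be the degree of its vertices in $U$. Construct a regular expander on $d_0$ vertices with constant degree and constant spectral gap. For each $u\in U$, identify the vertices of the expander with the edges at $u$.

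By [9], for any set that contains a fraction $p$ of the vertices, a random walk with $d$ vertices and a uniform start spends more than a fraction $p+\epsilon/3$ of its time in the set with probability at most $2e^{-\Omega(\epsilon^2d)}$. Choose $d=O(\epsilon^{-2}\ln(|\Sigma|/\epsilon))$ so that this probability is at most $\epsilon/(3|\Sigma|)$.

Replace $u$ by one copy for each walk. The copy gets the $d$ edges that the walk visits, with their repetitions and their maps. Each $u$ has $d_02^{O(d)}$ copies. Every old edge is used the same number of times, so the new instance is biregular. Value $1$ is preserved.

Suppose the old value is at most $\epsilon/3$, and fix a labeling of $V$. Let $p_u$ be the largest fraction of old edges at $u$ that one label of $u$ satisfies. The average of $p_u$ is at most $\epsilon/3$. By a union bound over $\Sigma$, for all but a fraction $\epsilon/3$ of the copies of $u$, every label satisfies at most a fraction $p_u+\epsilon/3$ of the edges of the copy. So the new value is at most $\epsilon$. ∎

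## Appendix B

Here we adapt the construction of universal sets in [18] to our conditions.

*Proof of Lemma 10.* Let $t=\lceil\log K\rceil$ and $k=\lceil K/t\rceil+2$.

We first construct a $k$-universal set $\Omega_0\subseteq F^{K^2}$. There are at most $(6K^2+1)^k=2^{O(K)}$ sets of at most $k$ conditions. Each satisfiable one is a consistent linear system, so a uniformly random vector satisfies it with probability at least $2^{-k}$. By conditional expectations we find, in time $2^{O(K)}$, a vector that satisfies at least a fraction $2^{-k}$ of the satisfiable sets not yet covered. Repeating this gives $\Omega_0$, of size $O(2^kK)$.

Take a prime $N<p\le2N$. By [8], for every set of at most $K$ indices in $[N]$, one of the maps
$$\psi_a(i)=(ai\bmod p)\bmod K^2,\qquad a\in[p-1],$$
is injective on that set.

Now choose $a$, a partition of $\{0,\dots,K^2-1\}$ into $t$ possibly empty intervals, and one element of $\Omega_0$ for each interval. Let $z\in F^{K^2}$ agree on each interval with the element chosen for it, and define $y_i=z_{\psi_a(i)}$. Let $\Omega$ contain the vectors $y$ obtained from all such choices. Since $kt\le K+3t$,
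$$|\Omega|\le2N(K^2+1)^t|\Omega_0|^t\le N\,2^{K+O(\log^2K)}.$$

Consider a satisfiable set of at most $K$ conditions. Choose $\psi_a$ injective on its indices, and move the conditions to $F^{K^2}$ through $\psi_a$. They remain satisfiable, and each index carries at most three of them. Scan the indices in order and close an interval as soon as it carries at least $\lceil K/t\rceil$ conditions, letting the last interval run to the end. This gives at most $t$ intervals, each with at most $k$ conditions. For each interval, some element of $\Omega_0$ satisfies its conditions. The resulting $y\in\Omega$ satisfies all of them. ∎
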